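\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,enumerate}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assmp}[thm]{Assumption}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\so}{\mathfrak{so}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Nonparametric adaptive control outside the RKHS:\\
reachable estimates and a converse theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

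\begin{document}
\maketitle

\begin{abstract}
The convergence theorem for kernel adaptive control assumes that the unknown dynamics belongs to the reproducing kernel Hilbert space (RKHS). Because the usual kernels are universal, this assumption looks like a technicality. We show that it is necessary. We ask which function estimates a slow reference trajectory can write into the controller while the tracking error stays arbitrarily small, and we answer exactly for fully actuated systems of dimension at least two. Each component of the unknown dynamics that lies in the RKHS gives a conservation law, and there are no other laws beyond the evident linear ones. If no component lies in the Gaussian RKHS, a reference confined to an arbitrarily small ball can steer the estimate arbitrarily close to any element of the RKHS with the correct value at the current state. It follows that the Gaussian kernel controller tracks every bounded reference \emph{if and only if} the unknown dynamics lies in the RKHS. Otherwise there is a set point at which a Baire-generic vanishing perturbation of the reference makes the state unbounded, whatever the gain. An arbitrarily small constant bias is enough. In contrast, for smooth bounded dynamics, perturbations that decay like any power of time are harmless.
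\end{abstract}

\section{Introduction}

The adaptive law of \citet{bts} cancels an unknown dynamics $h$ by depositing a kernel function at each visited state, weighted by the tracking error. When $h$ lies in the associated RKHS $\calH$, the error tends to zero. This holds for every gain, with no excitation condition and none of the usual robustness modifications.

The hypothesis $h\in\calH$ is strong. The Gaussian RKHS contains no nonzero constant \citep{shs}, and it contains neither of the two functions used in the control experiments of \citet{bts}. There are nevertheless good reasons to think the hypothesis is dispensable. The RKHS approximates every continuous function on compact sets, so the controller has no approximation floor of the kind that motivates a deadzone. The simulated kernel controller also performs very well.

We settle the matter by first asking a question about the controller's memory. \emph{Suppose the reference moves slowly inside a small region, and the system follows it almost perfectly. What can the function estimate be when the state returns to its starting point?} In the slow limit the estimate undergoes parallel transport, so the question concerns a holonomy group acting on $\calH$ by affine isometries. We compute the closures of its orbits. If $h\in\calH$, the group rotates the estimate about $h$. If $h$ agrees with no element of $\calH$ on the region, there is no center of rotation, and the closure of the group contains translations of every size. The quality with which $\calH$ approximates $h$ plays no role.

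A reference can therefore install a violently unstable feedback in the controller without visible error, and then trigger it. This gives an exact converse to the convergence theorem of \citet{bts}.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:reach} determines the reachable estimates. Section~\ref{sec:converse} derives the converse theorem, together with a positive result that explains why set-point experiments succeed. All proofs are in the appendices.

\section{Related Work and Summary of Contributions}
\label{sec:related}

\paragraph{Adaptation in an RKHS}
Adaptive estimation and control over an RKHS were studied by \citet{bobade} and \citet{bts}, who prove convergence of the state error when $h\in\calH$. A nonzero approximation error is usually handled with a deadzone \citep{sanner,bts} or with persistent excitation \citep{paruchuri}, and the conclusion is then convergence to a ball. These are sufficient conditions. To our knowledge, Theorem~\ref{thm:converse} and Corollary~\ref{cor:iff} give the first characterization of the dynamics that the unmodified kernel law can handle.

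\paragraph{Drift and bursting}
The fragility of unmodified adaptive laws is classical \citep{egardt,rohrs,anderson,sethares}. Closest in spirit is \citet{tsakalis}, who uses a general bursting scenario to bound worst-case performance from below. The pattern of a slow drift followed by a burst comes from this literature. Those results rely on suitably chosen disturbances, unmodeled dynamic modes, or particular examples. Here there is no disturbance and no additional mode, and the plant is not ours to choose. We prove instability for \emph{every} locally Lipschitz $h$ that is not locally in $\calH$, although its approximation error on each compact set is zero.

\paragraph{Misspecified online learning}
\citet[Section~5.3]{griebel} show that online kernel regression with independent samples diverges in RKHS norm when the target is not representable. Divergence in norm is compatible with good predictions, so it does not imply a loss of stability. Our conclusion concerns the physical state.

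\paragraph{Holonomy}
That slow evolution produces parallel transport goes back to \citet{kato}. Dragging a vector by nearby projections is also the mechanism behind examples of nonconvergent products of projections \citep{kp} and of catastrophic forgetting \citep{evron}. In those examples the subspaces are designed freely and have a common point. We generate holonomy from curvature in the manner of \citet{as}. The alternative between a fixed point and a full group of translations is known for finite-dimensional affine holonomy \citep[Section~IV.7]{kn}, and is used for rolling manifolds by \citet{ck}. Our fibers can be infinite-dimensional and $h$ is only Lipschitz. A third possibility must then be treated, in which every finite set of curvature generators has a common center but the centers escape to infinity.

\section{Problem Formulation}
\label{sec:problem}

We study the fully actuated model used in the control experiments of \citet{bts},
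\begin{equation}
\label{eq:plant}
\dot x=A(x-x_d)+\dot x_d+u(x,t)-h(x),\qquad
u(\cdot,t)=u(\cdot,0)-\gamma\int_0^t k(\cdot-x(\tau))\,Pe(\tau)\,d\tau .
\end{equation}
Here $x\in\R^n$ with $n\geq2$, $x_d$ is the reference, and $e=x-x_d$. The matrix $A$ is Hurwitz, $P$ solves $A^\T P+PA=-I$, and $\gamma>0$ is the gain. The function $k$ is a scalar shift-invariant kernel. Throughout, $h:\R^n\to\R^n$ is locally Lipschitz and otherwise arbitrary.

\subsection{Notation}
Let $\calH_k$ be the scalar RKHS, let $\phi(x)=k(\cdot-x)$ be its feature map, and let $\calH=\calH_k^n$. We write $|\cdot|$ for the Euclidean norm, $\norm{\cdot}$ for Hilbert space and operator norms, and $\Pi_E$ for the orthogonal projection onto $E$. For $f\in\calH_k$ and $z\in\R^n$, the element $f\otimes z\in\calH$ is the function $x\mapsto f(x)z$. Operators on $\calH_k$, and inner products with elements of $\calH_k$, act on $\calH$ componentwise. In particular $u(x)=\ip{u}{\phi(x)}$. For an open set $\Omega$, let $\calH_\Omega$ be the closed span of $\{\phi(x):x\in\Omega\}$. Its orthogonal complement consists of the functions that vanish on $\Omega$. Hence $\calH_\Omega=\calH_k$ whenever the elements of $\calH_k$ are real analytic, as they are for the Gaussian kernel.

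We abbreviate $u(\cdot,t)$ to $u(t)$. In terms of the interpolation error $v$, the closed loop is
\begin{equation}
\label{eq:loop}
\dot e=Ae+v,\qquad \dot u=-\gamma\,\phi(x)\otimes Pe,\qquad v:=u(x,t)-h(x),\qquad x=x_d+e .
\end{equation}
For any $g\in\calH$, the function $V_g=\frac12e^\T Pe+\frac1{2\gamma}\norm{u-g}^2$ satisfies
\begin{equation}
\label{eq:lyap}
\dot V_g=-\tfrac12|e|^2+e^\T P\big(g(x)-h(x)\big).
\end{equation}

\subsection{Assumptions}
The first assumption is in force throughout.

\begin{assmp}[Nondegenerate kernel]
\label{a:kernel}
The kernel is $k(x)=\int\cos(\omega^\T x)\,d\mu(\omega)$, where $\mu$ is a symmetric probability measure with finite second moment whose support spans $\R^n$. If $n=2$, then $\mu$ also has finite fourth moment, and no nonzero polynomial of degree at most two vanishes on its support.
\end{assmp}

The right-hand side of \eqref{eq:loop} is then Lipschitz on bounded sets. There is a unique maximal solution, and it is global if $x$ stays bounded. On compact time intervals it depends continuously on the initial condition and on $x_d$ in the uniform norm. Our results on infinite horizons use a second assumption.

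\begin{assmp}[Gaussian mixture]
\label{a:mix}
In addition, $k(x)=\int e^{-\tau|x|^2}d\varpi(\tau)$ for a probability measure $\varpi$ on $(0,\infty)$.
\end{assmp}

\begin{ex}[Radial kernels]
Both assumptions hold for Gaussian and inverse multiquadric kernels. They also hold for Mat\'ern kernels of smoothness $\nu>1$ ($\nu>2$ if $n=2$), for which $\calH_k$ is the Sobolev space $H^{\nu+n/2}(\R^n)$.
\end{ex}

\begin{ex}[Random features]
\label{ex:rf}
Draw $\omega_1,\dots,\omega_K$ independently from a density, with $K\geq\max(n,4)$, and let $\mu$ be uniform on $\{\pm\omega_i\}$. Assumption~\ref{a:kernel} holds almost surely. The law \eqref{eq:plant} is then the parametric gradient law for the paired features $K^{-1/2}(\cos\omega_i^\T x,\sin\omega_i^\T x)$ of \citet{rr}.
\end{ex}

\section{Reachable estimates}
\label{sec:reach}

\subsection{Slow references and parallel transport}
Under perfect tracking, the estimate lies in the affine space $F_x:=\{u\in\calH:u(x)=h(x)\}$. The adaptive law can only add multiples of $\phi(x)$ to it. These two requirements determine its motion. Along a piecewise $C^1$ path $\sigma:[0,1]\to\R^n$, they give the linear equation
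\begin{equation}
\label{eq:transport}
u'(s)=\phi(\sigma(s))\otimes q(s),\qquad
q(s)=(h\circ\sigma)'(s)-\ip{u(s)}{(\phi\circ\sigma)'(s)} .
\end{equation}

\begin{defn}[Transport]
The map $\calT_\sigma:F_{\sigma(0)}\to F_{\sigma(1)}$ sends $u(0)$ to $u(1)$, where $u(s)$ solves \eqref{eq:transport}.
\end{defn}

Transport does not depend on the parametrization of $\sigma$. Concatenation of paths corresponds to composition, and reversal to inversion. Each component $f$ of the difference of two solutions is orthogonal to $\phi\circ\sigma$ and obeys
\begin{equation}
\label{eq:linear}
f'=-\ip{f}{(\phi\circ\sigma)'}\,\phi\circ\sigma ,
\end{equation}
so its norm is constant. Thus \eqref{eq:linear} defines a surjective isometry $R_\sigma:\phi(\sigma(0))^\perp\to\phi(\sigma(1))^\perp$, and $\calT_\sigma$ is an affine isometry with linear part $R_\sigma$.

The next result shows that the closed loop can realize any transport.

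\begin{prop}[Slow limit]
\label{prop:slow}
There are $C_0,\lambda>0$, depending only on $A$ and $\gamma$, with the following property. Fix a $C^1$ path $\sigma$ and an initial condition $(x(0),e(0),u(0))$ with $x(0)=\sigma(0)$. For each $T\geq1$ there is a $C^1$ reference on $[0,T]$ under which $x(t)=\sigma(t/T)$ and
\begin{align}
|e(t)|+|v(t)|+|\dot x_d(t)|&\leq C_0e^{-\lambda t}\big(|e(0)|+|v(0)|\big)+C/T,\label{eq:slow1}\\
\big\lVert u(T)-\calT_\sigma\big(u(0)-\phi(x(0))\otimes v(0)\big)\big\rVert&\leq C/T .\label{eq:slow2}
\end{align}
The constant $C$ does not depend on $T$.
\end{prop}

The closed loop with a frozen reference need not be locally stable, because its linearization involves the gradient of $u-h$. For this reason the proof prescribes the state and solves for the reference.

\subsection{Main result}
Fix a connected open set $\Omega$, a point $x_0\in\Omega$, and an estimate $u_0\in F_{x_0}$. With $x=x_d=x_0$ and $u=u_0$, the closed loop is at rest.

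\begin{defn}[Silent reachability]
An element $u_1\in\calH$ is \emph{silently reachable} if for every $\eps>0$ there are $T>0$ and a $C^1$ reference $x_d:[0,T]\to\Omega$ such that the solution starting from this rest state stays in $\Omega$, ends at $x(T)=x_0$, and satisfies
\[
\sup_{[0,T]}\big(|\dot x_d|+|e|+|v|\big)\leq\eps,\qquad
\int_0^T\big(|e|^2+|v|^2\big)\,dt\leq\eps,\qquad
\norm{u(T)-u_1}\leq\eps .
\]
\end{defn}

Let $\calV:=\{f\in\calH_\Omega:f(x_0)=0\}$, and define the subspace of well-specified directions
\[
W:=\{w\in\R^n:\ w^\T h\text{ agrees on }\Omega\text{ with an element of }\calH_k\}.
\]
For $w\in W$, let $h_w$ be the unique element of $\calH_\Omega$ that agrees with $w^\T h$ on $\Omega$.

\begin{thm}[Reachable set]
\label{thm:reach}
For $u_1\in\calH$, the following are equivalent.
\begin{enumerate}[(a)]
\item $u_1$ is silently reachable.
\item $u_1$ lies in the closure of $\{\calT_\sigma u_0:\sigma\text{ is a polygonal loop in }\Omega\text{ based at }x_0\}$.
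\item $u_1-u_0\in\calV^n$, and $\norm{w^\T u_1-h_w}=\norm{w^\T u_0-h_w}$ for every $w\in W$.
\end{enumerate}
\end{thm}

\paragraph{Conservation laws}
The reachable set does not depend on $A$ or $\gamma$. If $h\in\calH$, condition (c) says that the Gram matrix of the components of $u-h$ is conserved. Its trace is, up to a constant factor, the parameter term of the usual Lyapunov function. In the directions of $W^\perp$, nothing constrains the size of the estimate.

\begin{ex}[Arbitrary reprogramming]
\label{ex:erf}
Take the Gaussian kernel and $h_i(x)=\sin(x_i)\operatorname{erf}(x_i)$, as in \citet[Section~7.1]{bts}. Elements of $\calH_k$ are real analytic and vanish at infinity. For $w\neq0$, the function $w^\T h$ is real analytic and does not vanish at infinity. Hence $W=\{0\}$ for every $\Omega$, however small, and every $u_1\in\calH$ with $u_1(x_0)=h(x_0)$ is silently reachable.
\end{ex}

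\paragraph{Idea of the proof}
A small loop at a point $y$ rotates the estimate about the functions whose gradient at $y$ matches that of $h$. These rotations generate the full rotation groups of an exhausting family of finite-dimensional subspaces of $\calV$. In each direction $w$, either they also generate translations, or each of these groups has a center. If the centers stay bounded, their limit is an RKHS function equal to $w^\T h$ on $\Omega$. If they do not, then small rotations about distant centers converge to translations.

\section{A converse to the convergence theorem}
\label{sec:converse}

\subsection{Bursting}
Let $L_k$ be the supremum of those $L$ for which $\frac{d}{ds}k(sz)<0$ for all unit vectors $z$ and all $s\in(0,L]$. It is positive, because the Hessian of $k$ at the origin is negative definite. Under Assumption~\ref{a:mix} it is infinite.

\begin{prop}[Bursting]
\label{prop:burst}
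Let $\Omega$ be a connected open set on which $h$ agrees with no element of $\calH$. Fix $\eps>0$ and $0<L<L_k$. Suppose that $x(0)\in\Omega$ and $|e(0)|+|v(0)|\leq\eps/(4C_0)$. Then there is a continuous, piecewise $C^1$ reference on a finite interval $[0,T]$, with $|\dot x_d|\leq\eps$ and $\operatorname{dist}(x_d,\Omega)\leq\eps$, under which $|x(T)-x(0)|>L$.
\end{prop}

\paragraph{Random features}
In Example~\ref{ex:rf} we have $L_k\geq\pi/\max_i|\omega_i|$. Unless $h$ lies exactly in the span of the features on $\Omega$, arbitrarily slow references therefore cause bursts of a size that depends on neither the approximation error nor the gain. Adding features is thus no substitute for a deadzone such as that of \citet[Section~6]{bts}.

\subsection{Regulation without membership}
To repeat a burst, we need the system to settle again. The next theorem provides this. It also proves convergence in the set-point experiment of Example~\ref{ex:erf}, which the theory of \citet{bts} does not cover. Let $\calX(x_*)$ be the set of $C^1$ references with $x_d(t)\to x_*$ and $\dot x_d(t)\to0$. It is a complete metric space under the distance $\sup_{t\geq0}(|x_d-\bar x_d|+|\dot x_d-\dot{\bar x}_d|)$.

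\begin{thm}[Regulation]
\label{thm:reg}
Let Assumption~\ref{a:mix} hold and let $m\geq1$ be an integer. Suppose that $h(x)=p(x)+o(|x-x_*|^m)$ as $x\to x_*$ for some polynomial map $p$, and that $x_d\in\calX(x_*)$ satisfies $\int_0^\infty|x_d-x_*|^{2m}dt<\infty$. Consider any solution of \eqref{eq:loop}. If $h(x)=o(|x|)$ at infinity, or if $x(t)$ is bounded, then the solution is global, $\norm{u(t)}$ is bounded, $e(t)\to0$, and $v(t)\to0$.
\end{thm}

\subsection{Main results}

\begin{thm}[Converse]
\label{thm:converse}
Let Assumption~\ref{a:mix} hold. Suppose that there is no neighborhood of $x_*$ on which $h$ agrees with an element of $\calH$. Then, for every gain $\gamma>0$ and every initial condition $(x(0),u(0))$, the references for which $x(t)$ is unbounded on its maximal interval of existence form a dense $G_\delta$ subset of $\calX(x_*)$.
\end{thm}

In particular, there are destabilizing references arbitrarily close to the constant $x_*$. If $h$ grows at most linearly, all solutions are global, and the conclusion reads $\limsup_{t\to\infty}|e(t)|=\infty$.

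The hypothesis cannot be weakened. Suppose that $h=g\in\calH$ on the ball of radius $2r$ about $x_*$, that $|x_d-x_*|\leq r$, and that $2V_g(0)<\lambda_{\min}(P)r^2$. The last condition holds for small $e(0)$ and large $\gamma$. Then \eqref{eq:lyap} keeps $|e|<r$ for all time.

\begin{cor}[Stability characterizes the RKHS]
\label{cor:iff}
Let $k$ be a Gaussian kernel, and fix any gain and initial condition. The following are equivalent.
\begin{enumerate}[(i)]
\item $h\in\calH$.
\item For every bounded $C^1$ reference, the solution is global and $e(t)\to0$.
\item For every convergent $C^1$ reference with $\dot x_d\to0$, the state is bounded.
\end{enumerate}
The same holds for compactly supported $h$ when $k$ is a Mat\'ern kernel satisfying Assumption~\ref{a:kernel}. In that case (i) says that the components of $h$ lie in $H^{\nu+n/2}(\R^n)$.
\end{cor}

The implication from (i) to (ii) is due to \citet[Theorem~4.5]{bts}.

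\paragraph{Constant bias}
For the Gaussian kernel, Theorem~\ref{thm:converse} applies at every set point to $h=g+b$, where $g\in\calH$ and $b\neq0$ is constant. It also applies at every set point to Example~\ref{ex:erf}.

\paragraph{Sharpness of the perturbation class}
If $h$ is smooth and bounded, Theorem~\ref{thm:reg} applies for every $m$. A reference in $\calX(x_*)$ with $x_d-x_*\in L_p$ for some $p<\infty$ is then always tracked. Convergence to $x_*$ in Theorem~\ref{thm:converse} therefore cannot be strengthened to convergence at any polynomial rate.

\paragraph{Time averages}
Equation \eqref{eq:lyap} gives $\dot V_g\leq-\frac14|e|^2+\norm{P}^2\sup|g-h|^2$. If $h$ is a uniform limit of elements of $\calH$, it follows that $T^{-1}\int_0^T|e|^2dt\to0$ for every reference. For such $h$ the bursts grow without bound, yet they are invisible in the average tracking cost.

\section{Conclusions and future directions}
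We determined which estimates a slow reference can silently write into a kernel adaptive controller. As a consequence, membership in the RKHS is exactly what the unmodified Gaussian kernel law needs in order to be stable for all bounded references.

The results have limits. Genericity is meant in the sense of Baire and says nothing about a given random model of the reference. We obtain no bound on the time to the first burst, which may be very long when $h$ is well approximated. The method says nothing when $n=1$, where transport around every loop is trivial. Underactuated systems also remain open, as do the curl-free, divergence-free, and symplectic kernels, which could carry further conservation laws.

\appendix

\section{Preliminary results}

\begin{lem}[Feature map]
\label{lem:feature}
The map $\phi$ is $C^1$, with $\norm{\phi}=1$, $\partial_\xi\phi\perp\phi$, and $\ip{\partial_\xi\phi}{\partial_\eta\phi}=\xi^\T\Sigma\eta$, where $\Sigma=\int\omega\omega^\T d\mu\succ0$. For every nonempty open $\Omega$ we have $\dim\calH_\Omega\geq2n$. If $n=2$, then $\phi$ is $C^2$, its second derivatives are orthogonal to its first derivatives, and its six partial derivatives of order at most two are linearly independent at every point.
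\end{lem}

\begin{proof}
The assignment $\phi(x)\mapsto e^{i\omega^\T x}$ extends to a real-linear isometry of $\calH_k$ into $L_2(\mu;\mathbb C)$. Under it, $\partial_\xi$ becomes multiplication by $i\omega^\T\xi$. The statements about derivatives follow from dominated convergence and Assumption~\ref{a:kernel}, because a continuous function that vanishes $\mu$-almost everywhere vanishes on the support of $\mu$.

The support is symmetric and spans $\R^n$, so it contains $2n$ distinct points $\omega_l$. The corresponding exponentials are linearly independent on $\Omega$. Hence there are $2n$ points $x_j\in\Omega$ for which the matrix $(e^{i\omega_l^\T x_j})$ is invertible, and the $\phi(x_j)$ are then linearly independent.
\end{proof}

For vectors $a,b$ in a real Hilbert space, let $a\wedge b$ be the operator $f\mapsto\ip bfa-\ip afb$. For skew-adjoint $S$ we have $[S,a\wedge b]=Sa\wedge b+a\wedge Sb$. For a finite-dimensional subspace $E$, put $\so(E)=\operatorname{span}\{a\wedge b:a,b\in E\}$. Elements of $SO(E)$ act as the identity on $E^\perp$.

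\begin{lem}[Generating rotations]
\label{lem:so}
Let $E,F$ be finite-dimensional subspaces. The Lie algebra $\g$ generated by $\so(E)$ and $\so(F)$ equals $\so(E+F)$ in each of the following cases.
\begin{enumerate}[(a)]
\item $\dim E\geq3$, $\dim F\geq2$, and $\Pi_E$ is injective on $F$.
\item $\dim E=2$, and $F$ is the graph of a linear map $L:E\to E^\perp$ whose two singular values differ.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Let $N=\Pi_{E^\perp}F$, so that $E+F=E\oplus N$. Given $b\in F\setminus\{0\}$, choose $a\in F$ independent of $b$. Then $\Pi_Ea$ and $\Pi_Eb$ are independent. Since $\dim E\geq3$, there is $S\in\so(E)$ with $Sb=0$ and $c:=Sa\neq0$. Thus $[S,a\wedge b]=c\wedge b\in\g$, and subtracting $c\wedge\Pi_Eb$ gives $c\wedge\Pi_{E^\perp}b\in\g$. Brackets with $\so(E)$ replace $c$ by any vector of $E$ orthogonal to it. Hence $c\wedge p\in\g$ for all $c\in E$ and $p\in N$. Finally, $[c\wedge p,c\wedge q]=-p\wedge q$ for unit $c\in E$ and $p,q\in N$.

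(b) Choose an orthonormal basis $a,b$ of $E$ with $La=\alpha p$ and $Lb=\beta q$, where $\alpha>\beta\geq0$ and $p,q$ are orthonormal. If $\beta=0$, take $q=0$ instead. Put $X=a\wedge b$ and $Y=(a+\alpha p)\wedge(b+\beta q)$. Then
\[
[X,Y]=-\alpha\,a\wedge p-\beta\,b\wedge q,\qquad
Y':=[X,[X,Y]]=\alpha\,b\wedge p-\beta\,a\wedge q,
\]
and $Y-X+Y'=\alpha\beta\,p\wedge q$. If $\beta=0$, the first identity gives $a\wedge p\in\g$. If $\beta>0$, then $\g$ contains $p\wedge q$, and so it contains $[p\wedge q,Y']=-\beta\,a\wedge p-\alpha\,b\wedge q$. Since $\alpha^2\neq\beta^2$, both $a\wedge p$ and $b\wedge q$ lie in $\g$. In either case these elements and $a\wedge b$ generate $\so(E+F)$.
\end{proof}

We use Whitehead's first lemma \citep[Chapter~III]{jacobson}. It states that if $M$ is a finite-dimensional module over a finite-dimensional real semisimple Lie algebra, and a linear map $b$ from the algebra to $M$ satisfies $b([S,S'])=Sb(S')-S'b(S)$, then there is $c\in M$ with $b(S)=-Sc$ for all $S$.

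\begin{lem}[Translations and centers]
\label{lem:affine}
Let $3\leq\dim E<\infty$. Let $\g$ be a Lie algebra of affine vector fields $f\mapsto Sf+b$, with $S\in\so(E)$ and $b\in E\otimes\R^n$, in which every $S\in\so(E)$ occurs. Then there are a unique subspace $U\subseteq\R^n$ and a unique $c\in E\otimes U^\perp$ such that
\[
\g=\{f\mapsto S(f-c)+b:\ S\in\so(E),\ b\in E\otimes U\}.
\]
\end{lem}

\begin{proof}
The constant fields in $\g$ form an $\so(E)$-invariant subspace of $E\otimes\R^n$. For orthonormal $a_1,a_2,a_3$, the product $(a_1\wedge a_3)(a_3\wedge a_2)$ is the operator $f\mapsto\ip{a_2}{f}a_1$. Hence $\so(E)$ generates $\operatorname{End}(E)$ as an associative algebra, and the invariant subspace has the form $E\otimes U$.

For each $S$ there is now a unique $b(S)\in E\otimes U^\perp$ such that $f\mapsto Sf+b(S)$ lies in $\g$. The map $b$ is linear, and closure under brackets gives the identity in Whitehead's lemma. Since $\so(E)$ is semisimple, $b(S)=-Sc$ for some $c\in E\otimes U^\perp$. This $c$ is unique because no nonzero vector of $E$ is annihilated by all of $\so(E)$.
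\end{proof}

\section{Omitted proofs for Section~\ref{sec:reach}}

\subsection{Proof of Proposition~\ref{prop:slow}}
Prescribe $x(t)=\sigma(t/T)$. The differential equations in \eqref{eq:loop} are then affine in $(e,u)$, so they have a solution on $[0,T]$. Define $x_d:=x-e$. This reference is $C^1$, and by uniqueness $(e,u)$ is the closed-loop solution that it generates.

Below, $C$ denotes constants independent of $T$. Since $k(0)=1$, for almost every $t$ we have
\[
\dot e=Ae+v,\qquad \dot v=-\gamma Pe+d,\qquad
d:=\ip{u}{D\phi(x)\dot x}-\tfrac{d}{dt}h(x(t)),\qquad |d|\leq\tfrac CT(1+\norm u).
\]
When $d=0$, the function $e^\T Pe+|v|^2/\gamma$ has derivative $-|e|^2$. By LaSalle's principle, the unforced linear system is exponentially stable. Variation of constants gives
\begin{equation}
\label{eq:voc}
|e(t)|+|v(t)|\leq C_0e^{-\lambda t}\big(|e(0)|+|v(0)|\big)+\frac CT\int_0^te^{-\lambda(t-\tau)}(1+\norm{u(\tau)})\,d\tau .
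\end{equation}
Integrating this bound and using $\norm{\dot u}=\gamma|Pe|$, we get $\norm{u(t)}\leq C+\frac CT\int_0^t(1+\norm u)\,d\tau$. By Gronwall's inequality, $\norm u\leq C$ on $[0,T]$. Now \eqref{eq:slow1} follows from \eqref{eq:voc} and $\dot x_d=\dot x-Ae-v$, after enlarging $C_0$.

Let $u^*(s)$ solve \eqref{eq:transport} from $u(0)-\phi(x(0))\otimes v(0)\in F_{x(0)}$, and put
\[
r(t)=u(t)-\phi(x(t))\otimes v(t)-u^*(t/T).
\]
Then $r(0)=0$. The function $r(t)$ vanishes at $x(t)$, so it is orthogonal to $\phi(x(t))\otimes\R^n$. All terms of $\dot r$ lie in that subspace except $-D\phi(x)\dot x\otimes v$. Therefore $\frac d{dt}\norm r^2\leq\frac CT\norm r\,|v|$, and $\norm{r(T)}\leq\frac CT\int_0^T|v|\,dt\leq C/T$. Together with $|v(T)|\leq C/T$, this proves \eqref{eq:slow2}. \qed

\subsection{Proof of Theorem~\ref{thm:reach}}

\paragraph{(b) implies (a).}
Give a polygonal loop a $C^1$ parametrization by stopping at its vertices. Apply Proposition~\ref{prop:slow} with $e(0)=v(0)=0$. Both the supremum and the integral in the definition of silent reachability are $O(1/T)$, and $u(T)\to\calT_\sigma u_0$. The reference lies in $\Omega$ once $T$ is large.

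\paragraph{(a) implies (c).}
We have $u(T)-u_0\in\calH_\Omega^n$, and the value of this function at $x_0$ is $v(T)$. For $w\in W$,
\[
\frac d{dt}\norm{w^\T u-h_w}^2=-2\gamma\,(w^\T v)(w^\T Pe),
\]
whose integral over $[0,T]$ is $O(\eps)$. Let $\eps\to0$.

\paragraph{(c) implies (b).}
Each polygonal loop $\sigma$ in $\Omega$ based at $x_0$ defines an affine isometry $f\mapsto\calT_\sigma(u_0+f)-u_0$ of $\calV^n$. Let $\calG$ be the closure of the group of these maps, under pointwise convergence, in the group of all surjective affine isometries of $\calV^n$. Pointwise convergence is a group topology on isometries, so $\calG$ is a group. We must show that $u_1-u_0$ lies in the closure of the orbit $\calG\cdot0$.

In the rest of the proof, a \emph{path} is a polygonal path in $\Omega$ starting at $x_0$. For a path $\sigma$ with endpoint $y$, define the $n$-dimensional subspace
\[
E_\sigma:=R_\sigma^{-1}D\phi(y)\R^n\subseteq\calV .
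\]
By \eqref{eq:linear} and Lemma~\ref{lem:feature}, $E_\sigma$ varies continuously as $\sigma$ is extended or shortened. Call $\sigma$ \emph{regular} if $h$ is differentiable at $y$. By Rademacher's theorem, any path can be made regular by appending an arbitrarily short segment.

\paragraph{Step 1: small loops.}
Let $\sigma$ be regular with endpoint $y$. Since $\calT_\sigma(u_0+f)=\calT_\sigma u_0+R_\sigma f$ and $D\phi(y)$ is injective, there is a unique $c_\sigma\in E_\sigma^n$ such that
\begin{equation}
\label{eq:center}
\partial_\xi\big(\calT_\sigma(u_0+f)-h\big)(y)=\ip{f-c_\sigma}{R_\sigma^{-1}\partial_\xi\phi(y)}
\qquad\text{for all }f\in\calV^n,\ \xi\in\R^n .
\end{equation}
Let $\ell$ be the loop $0\to\xi\to\xi+\eta\to\eta\to0$, and let $\ell_r=y+r\ell$ for small $r>0$. Transport $u\in F_y$ along $\ell_r$, and put $\kappa=1+\norm u$ and $J(s)=\int_0^sq$. The error terms below are uniform in $u$ and $s$. By \eqref{eq:transport} and Gronwall's inequality, $|q|=O(r)\kappa$. The interpolation constraint reads
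\[
u(\ell_r(s))+\int_0^sk\big(\ell_r(s)-\ell_r(s')\big)q(s')\,ds'=h(\ell_r(s)),
\]
and the kernel in this integral is $1+O(r^2)$. Hence $J(1)=O(r^3)\kappa$ and
\[
J(s)=-r\,D(u-h)(y)\ell(s)+o(r)\kappa .
\]
Integration by parts now gives
\begin{align*}
\calT_{\ell_r}u-u
&=\phi(y)\otimes J(1)-r\int_0^1D\phi(\ell_r(s))\ell'(s)\otimes J(s)\,ds\\
&=r^2\big[\partial_\eta\phi(y)\otimes\partial_\xi(u-h)(y)-\partial_\xi\phi(y)\otimes\partial_\eta(u-h)(y)\big]+o(r^2)\kappa .
\end{align*}
Put $a=R_\sigma^{-1}\partial_\eta\phi(y)$ and $b=R_\sigma^{-1}\partial_\xi\phi(y)$. By \eqref{eq:center}, the loop that follows $\sigma$, then $\ell_r$, and then $\sigma$ backwards acts on $\calV^n$ as
\[
f\mapsto f+r^2(a\wedge b)(f-c_\sigma)+o(r^2)(1+\norm f).
\]
Take $r^2=t/N$ and repeat this loop $N$ times. As $N\to\infty$, the resulting maps converge to the time-$t$ flow of the field $f\mapsto(a\wedge b)(f-c_\sigma)$. These flows therefore lie in $\calG$, for all $a,b\in E_\sigma$.

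For a finite set $I$ of regular paths, let $E_I=\sum_{\sigma\in I}E_\sigma$. Let $\g_I$ be the Lie algebra generated by the fields $f\mapsto S(f-c_\sigma)$ with $\sigma\in I$ and $S\in\so(E_\sigma)$. The elements of the Lie group $SO(E_I)\ltimes E_I^n$ that belong to $\calG$ form a closed subgroup, and hence a Lie subgroup. Its Lie algebra contains the generators of $\g_I$. Thus the flow of every field in $\g_I$ lies in $\calG$.

\paragraph{Step 2: all rotations occur.}
Call $I$ \emph{full} if $\dim E_I\geq3$ and the algebras $\so(E_\sigma)$, $\sigma\in I$, generate $\so(E_I)$. We first show that a full set exists. If $n\geq3$, any singleton is full.

Let $n=2$, and let $\sigma_s$ be the segment from $x_0$ to $x_0+s\xi$. By \eqref{eq:linear},
\[
R_{\sigma_s}^{-1}\partial_\eta\phi(x_0+s\xi)=\partial_\eta\phi(x_0)+sB(\xi,\eta)+o(s),\qquad
B(\xi,\eta):=\partial_\xi\partial_\eta\phi(x_0)+(\xi^\T\Sigma\eta)\,\phi(x_0).
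\]
By Lemma~\ref{lem:feature}, $B(\xi,\eta)\perp E_{\sigma_0}$. So $E_{\sigma_s}$ is the graph over $E_{\sigma_0}$ of a map $sL_\xi+o(s)$, where $L_\xi\partial_\eta\phi(x_0)=B(\xi,\eta)$. Take a $\Sigma$-orthonormal basis $\xi_1,\xi_2$ and write $B_{ij}=B(\xi_i,\xi_j)$. Suppose that every $L_\xi$ has equal singular values. The choices $\xi=\xi_1$ and $\xi=\xi_2$ give
\[
\norm{B_{11}}=\norm{B_{12}}=\norm{B_{22}},\qquad B_{12}\perp B_{11},\qquad B_{12}\perp B_{22}.
\]
The choice $\xi=\xi_1+\xi_2$ gives $\ip{B_{11}+B_{12}}{B_{12}+B_{22}}=0$, so $\ip{B_{11}}{B_{22}}=-\norm{B_{12}}^2$. Therefore $B_{11}+B_{22}=0$, contrary to Lemma~\ref{lem:feature}. Hence, for some $\xi$ and small $s$, the pair $E_{\sigma_0},E_{\sigma_s}$ satisfies Lemma~\ref{lem:so}(b). That condition is open, so it persists when both paths are made regular. This gives a full set with two elements.

Next, let $I$ be full, let $\sigma\in I$, and let $\sigma'$ be any regular path. Shrinking $\sigma$ to the constant path and then growing $\sigma'$ moves $E_\sigma$ continuously to $E_{\sigma'}$. Sample this motion finely and make the samples regular. We obtain a finite chain of regular paths from $\sigma$ to $\sigma'$ in which each subspace projects injectively to its predecessor. By Lemma~\ref{lem:so}(a), adding these paths to $I$ one at a time preserves fullness. So every finite set of regular paths lies in a full set, and the full sets are directed by inclusion.

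Finally, $\bigcup_IE_I$ is dense in $\calV$. Indeed, suppose $f\in\calV$ is orthogonal to $E_\sigma$ for every regular path, and hence for every path. Then the right-hand side of \eqref{eq:linear} vanishes along every path, so $R_\sigma f=f$. It follows that $f\perp\phi(y)$ for all $y\in\Omega$, and so $f=0$.

\paragraph{Step 3: bounded centers represent $h$.}
For full $I$, Lemma~\ref{lem:affine} describes $\g_I$ by a pair $(U_I,c_I)$. The subspace $U_I$ increases with $I$. Fix a full set for which its dimension is maximal, and from now on consider only full sets that contain this one. They all have the same subspace $U_I=U$.

Let $I\subseteq I'$ and $S\in\so(E_I)$. The fields $S(f-c_I)$ and $S(f-c_{I'})$ both lie in $\g_{I'}$. Their difference is a constant field, so it lies in $E_{I'}\otimes U$. It also lies in $E_{I'}\otimes U^\perp$, so it is zero. In the same way, $S(c_I-c_\sigma)\in E_I\otimes U$ for $\sigma\in I$ and $S\in\so(E_\sigma)$. Consequently,
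\begin{equation}
\label{eq:consistent}
\Pi_{E_I}c_{I'}=c_I,\qquad
\Pi_{E_\sigma}(w^\T c_I)=w^\T c_\sigma\quad\text{for }\sigma\in I,\ w\in U^\perp .
\end{equation}
Define the subspace $W':=\{w\in U^\perp:\sup_I\norm{w^\T c_I}<\infty\}$. For $w\in W'$, the net $w^\T c_I$ is Cauchy, by \eqref{eq:consistent} and the Pythagorean theorem. Its limit $c(w)\in\calV$ is linear in $w$ and satisfies $\Pi_{E_I}c(w)=w^\T c_I$.

Let $w\in W'$ be a unit vector and put $f=c(w)\otimes w$. By \eqref{eq:center} and \eqref{eq:consistent}, the function $w^\T(\calT_\sigma(u_0+f)-h)$ has zero gradient at the endpoint of every regular path $\sigma$. Now take a path $\sigma$ such that $h$ is differentiable at $\sigma(s)$ for almost every $s$. When $u_0+f$ is transported along it, $w^\T q(s)=0$ almost everywhere in \eqref{eq:transport}. Therefore $w^\T\calT_\sigma(u_0+f)=w^\T u_0+c(w)$, and this fixed function equals $w^\T h$ at the endpoint.

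The endpoints of such paths are dense in $\Omega$. To see this, note that by integration in polar coordinates, almost every ray from any given point meets the nondifferentiability set of $h$ in a null set. The vertices of any path can therefore be perturbed, one after another, to give a path of the required kind. By continuity, $w^\T u_0+c(w)=w^\T h$ on all of $\Omega$. We have shown that
\begin{equation}
\label{eq:represent}
W'\subseteq W,\qquad c(w)=h_w-\Pi_{\calH_\Omega}(w^\T u_0)\quad\text{for }w\in W' .
\end{equation}

\paragraph{Step 4: unbounded centers give translations.}
We claim that $\calG$ contains the translation by every $b\in\calV\otimes(W')^\perp$. Write $(W')^\perp=U\oplus Z$, where $Z=U^\perp\cap(W')^\perp$. Since $\calG$ is a closed group and $\bigcup_IE_I$ is dense, it suffices to treat $b\in E_{I_1}\otimes U$ and $b\in E_{I_1}\otimes Z$ for a full set $I_1$. In the first case, $b$ is a constant field in $\g_{I_1}$.

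In the second case, assume $Z\neq\{0\}$ and regard $b$ as the linear map $z\mapsto z^\T b$ from $Z$ to $E_{I_1}$. For $I\supseteq I_1$, define $C_I:Z\to E_I$ by $C_Iz=z^\T(c_I-c_{I_1})$. By \eqref{eq:consistent}, its range is orthogonal to $E_{I_1}$, and $\norm{C_Iz}$ is nondecreasing in $I$. For each $z\neq0$ this quantity is unbounded, because $z\notin W'$. By compactness of the unit sphere of $Z$, the least singular value of $C_I$ tends to infinity. So $C_I$ is eventually injective, and its pseudoinverse satisfies $\norm{C_I^+}\to0$. Put
\[
S_I:=(bC_I^+)^*-bC_I^+\in\so(E_I).
\]
Then $\norm{S_I}\to0$. Also $S_IC_I=-b$, because $b^*C_I=0$. It follows that $z^\T(S_Ic_I)\to-z^\T b$ for $z\in Z$. For $w\in W'$ we have $w^\T(S_Ic_I)\to0$, since $w^\T c_I$ is bounded. For $w\in U$ we have $w^\T c_I=0$. Hence $S_Ic_I\to-b$, and the time-one flows of the fields $S_I(f-c_I)\in\g_I$ converge to the translation by $b$.

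\paragraph{Step 5: conclusion.}
Let $u_1$ satisfy (c), and put $f_1=u_1-u_0$. For $w\in W'$, the functions $w^\T u_0-h_w$ and $w^\T u_1-h_w$ have the same component orthogonal to $\calH_\Omega$. By \eqref{eq:represent}, their components in $\calH_\Omega$ are $-c(w)$ and $w^\T f_1-c(w)$. So (c) shows that
\[
-c(w)\longmapsto w^\T f_1-c(w),\qquad w\in W',
\]
is a well-defined linear isometry between two subspaces of $\calV$ of dimension at most $n$. Say it maps an orthonormal basis $(p_j)$ to $(q_j)$.

By Lemma~\ref{lem:feature}, $\dim\calV\geq2n-1>n$. Hence, to any prescribed accuracy, $(p_j)$ and $(q_j)$ can be approximated by orthonormal systems in some $E_I$ with $\dim E_I>n$. Some $R\in SO(E_I)$ maps the first of these systems to the second. The map $f\mapsto c_I+R(f-c_I)$ is a flow of $\g_I$, so it belongs to $\calG$. It sends $0$ to $f_2=c_I-Rc_I$. For $w\in W'$, the vector $c(w)-w^\T c_I$ is orthogonal to $E_I$, and so $w^\T f_2=c(w)-Rc(w)$. This is as close as we wish to $w^\T f_1$, uniformly over unit vectors $w\in W'$. By Step~4, a translation in $\calG$ then matches the components in $(W')^\perp$ exactly. Thus $f_1$ lies in the closure of $\calG\cdot0$. \qed

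\section{Omitted proofs for Section~\ref{sec:converse}}

\subsection{Proof of Proposition~\ref{prop:burst}}
We first identify an estimate from which a small motion of the reference ejects the state.

\begin{lem}
\label{lem:kick}
Let $u_0\in F_{x_0}$, $|z|=1$, $\eps>0$, and $0<L<L_k$. Take $x_d(t)=x_0+\eps tz$, $x(0)=x_0$, and $u(0)=u_0+M\,\partial_z\phi(x_0)\otimes z$. If $M$ is large enough, then $|x(t)-x_0|>L$ for some $t\leq1$.
\end{lem}

\begin{proof}
The function $f=\partial_z\phi(x_0)$ is Lipschitz, and $f(x_0+sz)=-\frac d{ds}k(sz)$. This expression is positive on $(0,L]$ and has derivative $z^\T\Sigma z>0$ at $s=0$. So $f(x_0+sz)\geq\beta s$ on $[0,L]$ for some $\beta>0$.

Let $t_1\in(0,1]$ be a time to be chosen, and suppose that $|x-x_0|\leq L$ on $[0,t_1]$. Write $x=x_0+sz+p$ with $p\perp z$. Constants $C$ below depend on neither $M$ nor $t_1$. We have
\[
\dot x=\big(\eps+Mf(x)\big)z+\rho,\qquad
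\rho=Ae+(u_0-h)(x)+\big(u(t)-u(0)\big)(x),\qquad
|\rho|\leq C(|s|+|p|+t).
\]
In particular $\dot s(0)=\eps$. Let $[0,t']\subseteq[0,t_1]$ be the maximal interval on which $\dot s\geq\eps/2$. On this interval $s$ is increasing and $t\leq2s/\eps$, so $|\dot p|\leq|\rho|\leq C(s+|p|)$. Gronwall's inequality gives $|p(t)|\leq Ct\,s(t)$. Therefore $f(x)\geq(\beta-Ct)s$.

Fix $t_1$, independently of $M$, so small that this gives $f(x)\geq\beta s/2$. For large $M$ we obtain
\[
\dot s\geq\eps+(M\beta/2-C)s\geq\eps+M\beta s/4\qquad\text{on }[0,t'].
\]
Hence $t'=t_1$ and $s(t_1)\geq M\beta\eps t_1^2/8$. This exceeds $L$ for large $M$, which is a contradiction.
\end{proof}

To prove the proposition, put $x_0=x(0)$ and $u_0=u(0)-\phi(x_0)\otimes v(0)\in F_{x_0}$. By hypothesis $W\neq\R^n$, so there is a unit vector $z\perp W$. Choose $M$ from Lemma~\ref{lem:kick}, with speed $\eps/2$, and put $u_1=u_0+M\,\partial_z\phi(x_0)\otimes z$. By continuous dependence, there is $\delta\in(0,\eps/2)$ such that the conclusion of the lemma persists from every state with $x=x_0$, error $|\bar e|\leq\delta$, and $\norm{u-u_1}\leq\delta$, under the reference $x_0-\bar e+\eps tz/2$.

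The estimate $u_1$ satisfies Theorem~\ref{thm:reach}(c), because $\partial_z\phi(x_0)\in\calV$ and $w^\T u_1=w^\T u_0$ for $w\in W$. So there is a loop $\sigma$ in $\Omega$ with $\norm{\calT_\sigma u_0-u_1}\leq\delta/2$. Run it using Proposition~\ref{prop:slow}. For a long enough duration, $|e|+|\dot x_d|\leq\eps/2$ throughout, and at the end $x=x_0$, $|e|\leq\delta$, and $\norm{u-u_1}\leq\delta$. Then apply the ramp above. Both phases respect the stated bounds on the reference. \qed

\subsection{Proof of Theorem~\ref{thm:reg}}
If $x(t)$ is bounded, we may cut off $h$ outside a large ball without changing the solution. So assume that $h(x)=o(|x|)$. Write $r=|x-x_*|$ and $\psi(r)=\min(r,r^m)$. We claim that for every $\delta>0$ there is $g\in\calH$ with
\begin{equation}
\label{eq:approx}
|g(x)-h(x)|\leq2\delta\,\psi(r)\qquad\text{for all }x\in\R^n .
\end{equation}

The function $h$ is within $\delta\psi(r)$ of $p$ near $x_*$, of zero outside a large ball, and of a mollification of $h$ on any given compact annulus about $x_*$. A partition of unity therefore gives $\bar h\in C_c^\infty$ with $|\bar h-h|\leq\delta\psi(r)$ everywhere.

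Under Assumption~\ref{a:mix}, $\mu$ has a density that is bounded below on compact sets. Hence $\calH_k$ contains every real Schwartz function with compactly supported Fourier transform. By smoothly truncating its Fourier transform, we approximate $\bar h$ by such functions, uniformly together with all derivatives of order at most $m$. This class is closed under multiplication by polynomials and has a member that does not vanish at $x_*$. So finitely many fixed members span all Taylor polynomials of degree $m$ at $x_*$. Adding a small combination of them makes the Taylor polynomial of the approximant $g$ equal to that of $\bar h$. For a close enough approximation, Taylor's theorem gives $|g-\bar h|\leq\delta\min(1,r^m)\leq\delta\psi(r)$. This proves \eqref{eq:approx}.

Since $\psi$ is increasing and $r\leq|e|+|x_d-x_*|$, we have $\psi(r)\leq2|e|+2^m|x_d-x_*|^m$. Take $\delta=1/(32\norm P)$. Then \eqref{eq:lyap} and Young's inequality give
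\[
\dot V_g\leq-\tfrac14|e|^2+C|x_d-x_*|^{2m}.
\]
So $e$ and $\norm u$ are bounded, the solution is global, and $e\in L_2$. It follows that $v$, $\dot e$, $\dot x$, and $\dot u$ are bounded, and hence that $e\to0$. These bounds also make $v$ Lipschitz in time, so $\dot e$ is uniformly continuous. Barbalat's lemma gives $\dot e\to0$, and therefore $v=\dot e-Ae\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:converse}}
For $L\in\mathbb N$, let $\mathcal O_L\subseteq\calX(x_*)$ be the set of references for which $|x(t)-x_*|>L$ at some time in the interval of existence. The set in the theorem is $\bigcap_L\mathcal O_L$. Each $\mathcal O_L$ is open by continuous dependence. By Baire's theorem, it suffices to prove that each is dense.

Fix $\bar x_d\in\calX(x_*)\setminus\mathcal O_L$ and $\eps\in(0,1)$. Choose $t_0$ such that $|\bar x_d-x_*|\leq\eps$ and $|\dot{\bar x}_d|\leq\eps$ for $t\geq t_0$. It is enough to continue $\bar x_d|_{[0,t_0+1]}$ as a continuous, piecewise $C^1$ reference on a finite interval, subject to
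\begin{equation}
\label{eq:admissible}
|x_d-x_*|\leq2\eps,\qquad|\dot x_d|\leq\eps\qquad(t\geq t_0),
\end{equation}
so that $|x-x_*|>L$ at the final time. Indeed, we can afterwards move the reference along a segment to $x_*$ at speed $\eps$, hold it there, and round off the finitely many corners. The rounding can be arbitrarily small in the uniform norm, with an arbitrarily small increase in maximal speed. The result lies in $\mathcal O_L$ and is within $6\eps$ of $\bar x_d$.

Let $\Omega$ be the open ball of radius $\eps$ about $x_*$, and choose $y\in\Omega$ at which $h$ is differentiable. From time $t_0+1$, move the reference along a segment to $y$ at speed $\eps$ and hold it there. If the state is then unbounded, we are done. Otherwise Theorem~\ref{thm:reg}, applied at the set point $y$ with $m=1$, gives $e\to0$ and $v\to0$. So at some time $t_1>t_0+1$ we have $x(t_1)\in\Omega$ and $|e(t_1)|+|v(t_1)|\leq\eps/(4C_0)$. Here it matters that $C_0$ does not depend on $u(t_1)$.

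By hypothesis, $h$ agrees on $\Omega$ with no element of $\calH$. Since $L_k=\infty$, Proposition~\ref{prop:burst} continues the reference from time $t_1$, subject to \eqref{eq:admissible}, until $|x-x(t_1)|>L+1$. At that time $|x-x_*|>L$. \qed

\subsection{Proof of Corollary~\ref{cor:iff}}
If (i) holds, then \eqref{eq:lyap} with $g=h$ shows that $e$ and $\norm{u-h}$ are bounded and that $e\in L_2$. Since $|v|\leq\norm{u-h}$, the derivative $\dot e$ is bounded, and so $e\to0$. This proves (ii), which clearly implies (iii).

If (iii) holds, Theorem~\ref{thm:converse} shows that every point of $\R^n$ is the center of an open ball on which $h$ agrees with some element of $\calH$. For the Gaussian kernel, these elements are real analytic on $\R^n$, so those belonging to overlapping balls coincide. Because $\R^n$ is connected, they are all the same function, and $h\in\calH$. For a Mat\'ern kernel and compactly supported $h$, a finite smooth partition of unity shows that each component of $h$ lies in $H^{\nu+n/2}(\R^n)$. \qed

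\end{document}
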